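# Near-Optimal, Nearly Feasible Solutions of Nonconvex Network Problems by a Distributed Augmented Lagrangian Method With Annealed Penalty

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider $N$ agents with continuous costs and compact local sets, neither assumed convex, that are coupled by $m$ linear constraints with at most $q$ agents each. We assume that the convexified problem is feasible and that agents solve their own subproblems globally. We study a randomized variant of the accelerated distributed augmented Lagrangians (ADAL) method, with exponential multipliers and a slowly increasing penalty. On every network, after $O(q^2\log^5(Nm/\varepsilon))$ iterations, its expected cost exceeds the global optimum by at most $\varepsilon$ times the largest range of a local cost. With probability $1-\varepsilon$, every constraint is violated by at most $O(\log(Nm/\varepsilon))$ times the largest Euclidean diameter of one agent's contribution. For smooth, weakly convex costs on convex sets, the violation can be made arbitrarily small, at an expected excess cost of Shapley–Folkman order. A separate rounding procedure attains a violation independent of $N$, $m$, and $q$, with any prescribed expected excess cost per agent, in a number of rounds that is polylogarithmic in the network size.**

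***Index Terms*—Augmented Lagrangian (AL), distributed optimization, global optimization, nonconvex optimization, Shapley–Folkman bound.**

## I. Introduction

Generators, vehicles, and transmitters that share the resources of a network often have nonconvex costs or on/off decisions. Each of them can optimize its own operation, but can communicate only with its neighbors. Their joint problem has the form

$$
\begin{aligned}
\min\quad & F(\mathbf x)=\sum_{i=1}^N f_i(\mathbf x_i)\\
\text{subject to}\quad & \sum_{i=1}^N\mathbf A_i\mathbf x_i=\mathbf b,\qquad \mathbf x_i\in\mathcal X_i,\quad i=1,\dots,N,
\end{aligned}\tag{1}
$$

with $\mathbf b\in\mathbb R^m$. Agent $i$ takes part in constraint $j$ if row $j$ of $\mathbf A_i$ is nonzero, and two agents are neighbors if they share a constraint. Each constraint has at most $q\le N$ agents, and each agent takes part in at most $d$ constraints. Each set $\mathbf A_i\mathcal X_i$ has Euclidean diameter at most $D$, and each of its coordinates has range at most $a$. We may take $a\le D\le a\sqrt d$. Costs are measured in units of the largest range of a local cost.

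Chatzipanagiotis and Zavlanos [1] analyzed the ADAL method [2] for (1), with smooth costs and convex sets. They showed convergence to a local minimum when the penalty $\rho$ is large and the starting point is close to that minimum. In their experiments, small penalties found better minima, while large penalties made convergence more reliable. They called for a study of this effect. They also suggested restarting with larger and larger penalties, and noted that their analysis does not cover a penalty that changes during a run.

We show that a penalty that grows slowly during the run leads to a guarantee relative to the *global* optimum, on every network. Our method keeps the subproblem and the averaging step of ADAL. It uses a different multiplier rule and perturbs the proximal centers at random. We assume compact local sets, continuous costs, a feasible convex relaxation, and globally solved subproblems. Our results are the following.

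1) After $O(q^2\log^5(Nm/\varepsilon))$ iterations, the expected cost is at most the global optimum plus $\varepsilon$. With probability $1-\varepsilon$, every constraint is violated by $O(D\log(Nm/\varepsilon))$ (Theorem 2). No smoothness, constraint qualification, or starting point is needed. For inequality constraints with enough slack, the output is exactly feasible with the same probability (Corollary 1).

2) Suppose that the sets are convex and that each $f_i+\frac L2\|\mathbf A_i\cdot\|^2$ is smooth and convex. Then the violation and the stationarity defect can be made arbitrarily small, with expected excess cost at most $3mLD^2+\varepsilon$ (Theorem 3).

3) A separate local rounding procedure attains violation $da+\delta D$ with probability $1-\delta$, and expected excess cost $\delta$ per agent. Its number of rounds is polynomial in $q$, $d$, $1/\delta$, and $\log(Nm)$ (Theorem 4).

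We do not claim that the outputs are exact local minima. The constants are large and have not been optimized.

### A. Related Literature

Analyses of distributed AL methods for nonconvex problems typically give stationarity or local convergence [1], [3]–[5]. This is also true of methods that increase the penalty [6], [7]. These results do not bound the gap to the global optimal value.

Global bounds for (1) come from the Shapley–Folkman lemma, by which the convexified problem has a solution in which at most $m$ agents mix several decisions [8], [9]. Such solutions are computed in [10], [11], and they underlie the distributed methods [12]–[14]. Those methods tighten each constraint by an amount that is proportional to $m$ in the worst case. On a large sparse network, this can exceed the entire range of the constraint. Alternatively, the agents can sample independently from a convexified solution [15], [16]. The worst-case violations per constraint compare as follows.

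| Approach | Violation |
|---|---|
| Shapley–Folkman solution | $\min\{m,q\}\,a$ |
| Independent sampling | $O(a\sqrt{q\log(m/\varepsilon)})$ |
| Theorem 2 | $O(a\sqrt d\,\log(Nm/\varepsilon))$ |
| Theorem 4 | $da+\delta D$ |

Bounds of the last two kinds are classical for *centralized* rounding. The bound $da$ goes back to Beck and Fiala [17] and Karp *et al.* [18]. Logarithmic bounds come from partial coloring [19], and sharper ones are known [20]. We claim no new existence theorem in discrepancy theory. For agents with two decisions, a violation comparable to that of Theorem 2 could also be obtained locally, by solving the relaxation and then applying the online rule of [21].

Theorem 2 shows that an AL iteration with a growing penalty does this rounding by itself, for arbitrary local problems. Theorem 4 attains the Beck–Fiala bound, up to $\delta D$, with scalar messages and polylogarithmic dependence on the network size. We know of no earlier result of either kind.

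Several ingredients are borrowed. Lemma 1 is a Frank–Wolfe estimate for an exponential potential, in the tradition of [22], and exponential multipliers are studied in [23]. The reweighting in Lemma 3 is inspired by stochastic localization [24] and by the walk of Lovett and Meka [25], on which the Appendix is also modeled. Randomly perturbed convex programs produce partial colorings in [26], [27], and they are solved by first-order methods in [28]. Alternating between rounding and re-solving under a growing penalty is the idea behind penalty feasibility pumps [29].

Section II presents the method, and Section III analyzes it. Section IV gives examples that limit possible improvements.

## II. Preliminaries

After scaling and shifting, we take $D=1$ and $0\le f_i\le1$ on $\mathcal X_i$. Write $\mathcal X=\prod_i\mathcal X_i$ and $\mathbf r(\mathbf x)=\sum_i\mathbf A_i\mathbf x_i-\mathbf b$.

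A *mixture* $\mu=(\mu_1,\dots,\mu_N)$ consists of finitely supported probability measures $\mu_i$ on $\mathcal X_i$. The point mass at $\mathbf x$ is denoted by $[\mathbf x]$. For centers $\mathbf c=(\mathbf c_1,\dots,\mathbf c_N)$, define

$$
F(\mu)=\sum_i\int f_i\,d\mu_i,\qquad \mathbf y_i(\mu)=\int\mathbf A_i\mathbf x_i\,d\mu_i,\qquad \mathbf r(\mu)=\sum_i\mathbf y_i(\mu)-\mathbf b,
$$

$$
Q(\mu,\mathbf c)=\sum_i\int\|\mathbf A_i\mathbf x_i-\mathbf c_i\|^2d\mu_i,\qquad V(\mu)=Q(\mu,\mathbf y(\mu)).
$$

Thus $V(\mu)$ is the total variance, and $V(\mu)\le Q(\mu,\mathbf c)$ for every $\mathbf c$. Any two mixtures satisfy

$$
\|\mathbf r(\mu)-\mathbf r(\nu)\|_\infty\le q.\tag{2}
$$

The convex relaxation of (1) is

$$
F^{c}=\min\{F(\mu):\mathbf r(\mu)=\mathbf 0\}.\tag{3}
$$

Its value is at most the global optimal value of (1). All our cost bounds are relative to $F^c$.

### A. The Two Roles of the Penalty

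The AL of (1) is $\Lambda_\rho(\mathbf x,\boldsymbol\lambda)=F(\mathbf x)+\langle\boldsymbol\lambda,\mathbf r(\mathbf x)\rangle+\frac\rho2\|\mathbf r(\mathbf x)\|^2$. In ADAL, agent $i$ keeps a running average $\mathbf y_i$ of its contributions. With $\mathbf s=\sum_i\mathbf y_i-\mathbf b$, its local AL equals, up to a constant,

$$
f_i(\mathbf x_i)+\langle\boldsymbol\lambda+\rho\mathbf s,\mathbf A_i\mathbf x_i\rangle+\frac\rho2\|\mathbf A_i\mathbf x_i-\mathbf y_i\|^2.\tag{4}
$$

When a common stepsize is used, $\mathbf y_i$ is the mean of a mixture of past responses. If the agents sample independently from a mixture $\mu$, then

$$
\mathbb E\,\Lambda_\rho(\mathbf x,\boldsymbol\lambda)=F(\mu)+\langle\boldsymbol\lambda,\mathbf r(\mu)\rangle+\frac\rho2\|\mathbf r(\mu)\|^2+\frac\rho2V(\mu).
$$

Hence $\rho$ penalizes variance as well as infeasibility. A small penalty leaves agents free to mix. A large penalty forces each of them to commit to one decision, whether good or bad.

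*Remark 1:* At a fixed point $\mathbf x$ of ADAL, we have $\mathbf s=\mathbf 0$, and $\mathbf x_i$ minimizes (4) with $\mathbf y_i=\mathbf A_i\mathbf x_i$. Averaging (4) over a solution of (3) gives $F(\mathbf x)\le F^c+\rho N/2$. This is tight for $\rho\le2$. Take $f_i(x)=\frac\rho2(2x-x^2)$ on $[0,1]$ and the constraints $x_{2j-1}=x_{2j}$. Then $\mathbf x=\mathbf 1$, $\boldsymbol\lambda=\mathbf 0$ is a fixed point of cost $\rho N/2$, and the optimal value is zero.

### B. Annealed ADAL Algorithm

We separate the two roles. Feasibility is handled by the function

$$
\Psi(\mathbf s)=\sum_{j=1}^m\cosh(s_j/\ell),
$$

and the penalty on variance is raised gradually. The inputs are an accuracy $\varepsilon\in(0,\frac12]$, a resolution $\ell\in(0,1]$, and a final penalty $\bar\rho>0$. Set

$$
\Gamma=\ln\frac{8Nmq(1+\bar\rho)}{\varepsilon\ell},\qquad \alpha=\frac{\ell^2}{100\,\Gamma},\qquad \tau=\frac{\alpha^2\ell^2}{q^2},
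$$

$$
K_0=\Big\lceil\frac\Gamma\tau\Big\rceil,\qquad K=\Big\lceil\frac3\tau\Big\rceil,\qquad T=\Big\lceil\frac\Gamma{\alpha^2}\Big\rceil,\qquad \rho_t=\min\Big\{\bar\rho,\ \frac{\varepsilon}{4N}\Big(1+\frac{\alpha^2}4\Big)^t\Big\}.
$$

Note that $e^\Gamma\ge16$, and that $\rho_t=\bar\rho$ for $t\ge5T$.

> **Algorithm 1: One iteration with penalty $\rho$ and centers $\mathbf c$.**
>
> 1. Set $\lambda_j=(\beta/\ell)\sinh(s_j/\ell)$ for every $j$, so that $\boldsymbol\lambda=\beta\nabla\Psi(\mathbf s)$. Every agent computes
> $$\hat{\mathbf x}_i\in\arg\min_{\mathbf x_i\in\mathcal X_i}\ f_i(\mathbf x_i)+\langle\boldsymbol\lambda,\mathbf A_i\mathbf x_i\rangle+\frac\rho2\|\mathbf A_i\mathbf x_i-\mathbf c_i\|^2.\tag{5}$$
> 2. Every agent sets $\mu_i\leftarrow(1-\tau)\mu_i+\tau[\hat{\mathbf x}_i]$.
> 3. Set $\mathbf s\leftarrow(1-\tau)\mathbf s+\tau\,\mathbf r(\hat{\mathbf x})$ and $\beta\leftarrow(1-2\tau\alpha^2)\beta$.

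> **Algorithm 2: Annealed ADAL.**
>
> *Stage 0.* Set $\mu_i=0$, $\mathbf s=\mathbf 0$, and $\beta=\varepsilon/(8m)$. Perform $K_0$ iterations with $\rho=0$. Divide every $\mu_i$ and $\mathbf s$ by $1-(1-\tau)^{K_0}$, and halve $\beta$.
>
> *Stage $t=1,\dots,6T$.* Every agent independently draws $\mathbf z_i\sim\mu_i$ and sets
> $$\mathbf c_i^t=(1-\alpha)\,\mathbf y_i(\mu)+\alpha\,\mathbf A_i\mathbf z_i.\tag{6}$$
> Set $\beta\leftarrow e^{-\alpha^2}\beta$. Perform $K$ iterations with penalty $\rho_t$ and centers $\mathbf c^t$.

Let $\mu^t$ and $\beta_t$ denote the values at the end of stage $t$. From the end of stage 0 onward, $\mu$ is a mixture and $\mathbf s=\mathbf r(\mu)$.

In each iteration, an agent sends one number and receives one number for each of its constraints. The weights of past responses are known in advance, so an agent can draw its sampling indices beforehand and store only the selected responses. The agents need common upper bounds on the problem parameters. The numbers $N$ and $m$ affect the iteration count only through $\Gamma$.

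The total number of iterations is

$$
M=K_0+6TK\le\frac{20\,\Gamma}{\alpha^2\tau}=2\cdot10^9\,q^2\,\Gamma^5\ell^{-10}.\tag{7}
$$

Since $1-2\tau\alpha^2\ge e^{-3\tau\alpha^2}$, every stage satisfies

$$
\beta_t\ge\frac{\varepsilon}{16m}\,e^{-3\tau\alpha^2M-6T\alpha^2}\ge e^{-2\Gamma-60\Gamma-7\Gamma}=e^{-69\Gamma}.\tag{8}
$$

## III. Convergence of Annealed ADAL

We use the following assumptions throughout this section.

A1) Each $\mathcal X_i$ is nonempty and compact, and each $f_i$ is continuous. They are normalized as in Section II.

A2) Problem (3) is feasible. This holds, in particular, if (1) is feasible.

A3) The subproblems (5) are solved globally, with any fixed rule for ties.

By compactness and Carathéodory's theorem, (3) has a solution $\mu^*$. Our merit function is

$$
\phi_t=F(\mu^t)+\frac{\rho_t}2Q(\mu^t,\mathbf c^t)+\beta_t\Psi(\mathbf r(\mu^t)),\tag{9}
$$

where $\mathbf c^0=\mathbf y(\mu^0)$. Its three terms are nonnegative. From (8) and $e^{|u|}\le2\cosh u$, we obtain

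$$
\phi_t\le\tfrac12e^\Gamma\quad\Longrightarrow\quad\|\mathbf r(\mu^t)\|_\infty\le70\,\Gamma\ell.\tag{10}
$$

We will show that the random centers make a reduction in variance available that pays for the next increase of the penalty. The first lemma shows that the iterations exploit any available improvement. For fixed $\rho$ and $\mathbf c$, write

$$
H(\mu)=F(\mu)+\frac\rho2Q(\mu,\mathbf c),\qquad G_\beta(\mu)=H(\mu)+\beta\,\Psi(\mathbf r(\mu)).
$$

*Lemma 1:* Start from a mixture $\mu$, the vector $\mathbf s=\mathbf r(\mu)$, and a weight $\beta>0$. Let $k$ iterations of Algorithm 1 produce $\mu'$ and $\beta'$. Then, for every mixture $\nu$,

$$
G_{\beta'}(\mu')\le(1-\tau)^kG_\beta(\mu)+\big(1-(1-\tau)^k\big)G_\beta(\nu).\tag{11}
$$

*Proof:* Consider one iteration, with results $\mu^+$, $\mathbf s^+$, and $\beta^+$. By (2),

$$
|s_j^+-s_j|^2/\ell^2\le\tau^2q^2/\ell^2=\tau\alpha^2\le\tfrac14.
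$$

For $|v|\le\frac12$, we have

$$
\tfrac12\cosh u\le\cosh(u+v)\le\cosh u+v\sinh u+v^2\cosh u.
$$

Therefore

$$
\beta^+\Psi(\mathbf s^+)\le\beta\Psi(\mathbf s^+)-\tau\alpha^2\beta\Psi(\mathbf s)\le\beta\Psi(\mathbf s)+\tau\langle\boldsymbol\lambda,\mathbf r(\hat{\mathbf x})-\mathbf s\rangle.
$$

Global optimality in (5), followed by convexity of $\Psi$, gives

$$
H([\hat{\mathbf x}])+\langle\boldsymbol\lambda,\mathbf r(\hat{\mathbf x})-\mathbf s\rangle\le H(\nu)+\langle\boldsymbol\lambda,\mathbf r(\nu)-\mathbf s\rangle\le G_\beta(\nu)-\beta\Psi(\mathbf s).
$$

Since $H$ is linear in the mixture, these inequalities yield

$$
G_{\beta^+}(\mu^+)\le(1-\tau)G_\beta(\mu)+\tau G_\beta(\nu).
$$

Iterating proves (11), because $G_\beta(\nu)$ decreases when $\beta$ does. ■

*Lemma 2:* The initial stage gives $\phi_0\le F^c+\varepsilon/2$.

*Proof:* After $k$ iterations of stage 0, the measure $\mu+(1-\tau)^k\mu^*$ is a mixture with residual $\mathbf s$. It is the mixture that Algorithm 1 would produce if started from $\mu^*$.

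Put $\theta_0=(1-\tau)^{K_0}\le e^{-\Gamma}$ and $\tilde\mu=(1-\theta_0)\mu^0+\theta_0\mu^*$. Lemma 1 with $\rho=0$ and $\nu=\mu^*$ gives

$$
F(\tilde\mu)+2\beta_0\Psi(\mathbf r(\tilde\mu))\le F^c+\varepsilon/8.
$$

We have $F(\mu^0)\le F(\tilde\mu)+\theta_0N\le F(\tilde\mu)+\varepsilon/8$. By (2), the residuals of $\mu^0$ and $\tilde\mu$ differ by at most $\theta_0q\le\ell/2$ in each entry. Hence $\Psi(\mathbf r(\mu^0))\le2\Psi(\mathbf r(\tilde\mu))$. Finally, $\frac{\rho_0}2V(\mu^0)\le\rho_0N/2\le\varepsilon/8$. Adding these estimates proves the claim. ■

The next lemma is the key step. It constructs a mixture that follows the random centers while hardly changing any constraint. The construction uses global information. The agents never carry it out, since Lemma 1 lets them compete with every mixture.

*Lemma 3:* Let $\mu$ be a mixture with at most $M$ atoms per agent, let $0\le\rho\le\bar\rho$, and draw $\mathbf c$ by (6). Write $V=V(\mu)$. There is a mixture $\nu$, depending on the draws, such that

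$$
\mathbb E\,\Psi(\mathbf r(\nu))\le e^{\alpha^2}\Psi(\mathbf r(\mu)),\tag{12}
$$

$$
\mathbb E\,H(\nu)\le F(\mu)+\frac\rho2\Big[(1-\alpha^2)V+\frac{\alpha^2}2\min\Big\{m,\frac V{\ell^2}\Big\}\Big]+\frac{\varepsilon}{12T}.\tag{13}
$$

*Proof:* Let $\mathbf u_i(\mathbf x_i)=\mathbf A_i\mathbf x_i-\mathbf y_i(\mu)$, so that $\|\mathbf u_i\|\le1$ on $\mathcal X_i$. Put $\boldsymbol\xi_i=\mathbf u_i(\mathbf z_i)$. These vectors are independent and centered, and $\mathbf c_i=\mathbf y_i(\mu)+\alpha\boldsymbol\xi_i$. Define

$$
\mathbf S_i=\mathbb E\,\boldsymbol\xi_i\boldsymbol\xi_i^\top,\qquad \mathbf S=\sum_i\mathbf S_i,\qquad \mathbf P=(\mathbf S+\ell^2\mathbf I)^{-1},\qquad \mathbf w=\mathbf P\sum_i\boldsymbol\xi_i.
$$

We have $\operatorname{tr}\mathbf S=V$. Also $\mathbf S_i\preceq\frac14\mathbf I$, since a scalar variable with range at most one has variance at most $\frac14$. Consider the signed measures

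$$
\tilde\nu_i=\alpha[\mathbf z_i]+\big(1-\alpha-\alpha\langle\mathbf u_i(\cdot),\mathbf w\rangle\big)\mu_i.\tag{14}
$$

Each has total mass one, and $\mathbb E\tilde\nu_i=\mu_i$. Moreover,

$$
\int\mathbf u_i\,d\tilde\nu_i=\alpha(\boldsymbol\xi_i-\mathbf S_i\mathbf w),\qquad \mathbf r(\tilde\nu)=\mathbf r(\mu)+\alpha\ell^2\mathbf w.\tag{15}
$$

*Cost and distance to the centers.* Clearly $\mathbb EF(\tilde\nu)=F(\mu)$. Expanding $\|\mathbf u_i-\alpha\boldsymbol\xi_i\|^2$ and using (15) and independence, we obtain

$$
\begin{aligned}
\mathbb E\,Q(\tilde\nu,\mathbf c)&=V-2\alpha^2\sum_i\mathbb E\langle\boldsymbol\xi_i,\boldsymbol\xi_i-\mathbf S_i\mathbf w\rangle+\alpha^2V\\
&=(1-\alpha^2)V+2\alpha^2\sum_i\operatorname{tr}(\mathbf P\mathbf S_i^2)\\
&\le(1-\alpha^2)V+\frac{\alpha^2}2\operatorname{tr}(\mathbf P\mathbf S).
\end{aligned}\tag{16}
$$

Each eigenvalue $\sigma$ of $\mathbf S$ contributes $\sigma/(\sigma+\ell^2)$ to the last trace. Hence that trace is at most $\min\{m,V/\ell^2\}$.

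*Change in the residual.* Let $\|\mathbf v\|\le1$. The variables $\langle\mathbf v,\ell^2\mathbf P\boldsymbol\xi_i\rangle$ are independent, centered, and at most one in absolute value. Since $\sigma/(\sigma+\ell^2)^2\le1/(4\ell^2)$, their variances sum to

$$
\ell^4\,\mathbf v^\top\mathbf P\mathbf S\mathbf P\mathbf v\le\ell^2\|\mathbf v\|^2/4.
$$

The inequality $e^u\le1+u+u^2$ for $|u|\le1$ now gives

$$
\mathbb E\exp\langle\mathbf v,\ell^2\mathbf w\rangle\le\exp(\ell^2\|\mathbf v\|^2/4).\tag{17}
$$

Taking $\mathbf v=\pm(\alpha/\ell)\mathbf e_j$ and using (15), we conclude that

$$
\mathbb E\,\Psi(\mathbf r(\tilde\nu))\le e^{\alpha^2/4}\,\Psi(\mathbf r(\mu)).\tag{18}
$$

*Nonnegativity.* A weight in (14) can be negative only if $\langle\mathbf u_i(\mathbf x_i),\ell^2\mathbf w\rangle>\ell^2/(2\alpha)=50\Gamma$ for some atom $\mathbf x_i$. By (17), (7), and a union bound, this has probability

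$$
p\le2NMe^{-50\Gamma}\le e^{-27\Gamma}.
$$

Here we used $4\cdot10^9\le e^{8\Gamma}$, $\Gamma^5\le e^{5\Gamma}$, and $Nq^2\ell^{-10}\le e^{10\Gamma}$. In the same way, $\alpha^2\ge e^{-10\Gamma}$ and $12T\le e^{13\Gamma}$.

Let $\nu=\tilde\nu$ if all weights are nonnegative, and let $\nu=\mu$ otherwise. Then (12) follows from (18), because $p\le\alpha^2/2$ and $e^{\alpha^2/4}+\alpha^2/2\le e^{\alpha^2}$.

For (13), note that $\|\mathbf w\|\le N/\ell^2$. Thus $\tilde\nu_i-\mu_i$ has total variation norm at most $2\alpha+\alpha N/\ell^2\le3N$. The integrands in $H$ lie in $[0,1+\bar\rho]$, since $\mathbf c_i$ belongs to the convex hull of $\mathbf A_i\mathcal X_i$. Replacing $\tilde\nu$ by $\nu$ therefore changes $\mathbb EH$ by at most

$$
3N^2(1+\bar\rho)\,p\le\varepsilon e^{-25\Gamma}\le\frac{\varepsilon}{12T}.
$$

Together with (16), this proves (13). ■

We can now bound the effect of raising the penalty. Let $\mathbb E_t$ denote expectation conditional on stages $0,\dots,t$, and put $\theta=(1-\tau)^K\le\frac18$.

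*Theorem 1:* Assume (A1)–(A3). For $0\le t<6T$,

$$
\mathbb E_t\,\phi_{t+1}\le\phi_t+\frac{\varepsilon}{12T}+\frac{\alpha^2}4\,m\rho_{t+1}.\tag{19}
$$

If $\ell=1$, the last term can be omitted.

*Proof:* Apply Lemma 1 to stage $t+1$. With penalty $\rho_{t+1}$, centers $\mathbf c^{t+1}$, and $\beta=e^{-\alpha^2}\beta_t$, it gives

$$
\phi_{t+1}\le\theta\,G_\beta(\mu^t)+(1-\theta)\,G_\beta(\nu).\tag{20}
$$

This holds for every outcome of the draws and every mixture $\nu$, so we may take $\nu$ from Lemma 3. Write $V=V(\mu^t)$, and note that $\mathbb E_tQ(\mu^t,\mathbf c^{t+1})=(1+\alpha^2)V$. The factor $e^{-\alpha^2}$ in $\beta$ cancels the factor in (12). Since $\theta\le\frac18$, we obtain

$$
\mathbb E_t\phi_{t+1}\le F(\mu^t)+\beta_t\Psi(\mathbf r(\mu^t))+\frac{\varepsilon}{12T}+\frac{\rho_{t+1}}2\Big[\Big(1-\frac{3\alpha^2}4\Big)V+\frac{\alpha^2}2\min\Big\{m,\frac V{\ell^2}\Big\}\Big].
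$$

The bracket is at most $(1-\alpha^2/4)V+\alpha^2m/2$. If $\ell=1$, it is at most $(1-\alpha^2/4)V$. Both claims now follow from $\rho_{t+1}(1-\alpha^2/4)\le\rho_t$ and $V\le Q(\mu^t,\mathbf c^t)$. ■

Our main result follows by raising the penalty until almost no variance is left.

*Theorem 2:* Assume (A1)–(A3). Run Algorithm 2 with $\ell=1$ and $\bar\rho=8N/\varepsilon$, and let each agent independently draw $\mathbf z_i\sim\mu_i^{6T}$. Then $\mathbf z\in\mathcal X$ and

$$
\mathbb E\,F(\mathbf z)\le F^c+\varepsilon,\qquad \mathbb P\big(\|\mathbf r(\mathbf z)\|_\infty>71\,\Gamma\big)\le\varepsilon.
$$

Here $\Gamma=O(\log(Nm/\varepsilon))$, and the number of iterations is $O(q^2\Gamma^5)$.

*Proof:* Lemma 2 and Theorem 1 give $\mathbb E\phi_{6T}\le F^c+\varepsilon\le2N$. The cost bound follows from $\mathbb EF(\mathbf z)=\mathbb EF(\mu^{6T})\le\mathbb E\phi_{6T}$.

By Markov's inequality, $\phi_{6T}>\frac12e^\Gamma$ has probability at most $4Ne^{-\Gamma}\le\varepsilon/2$. Outside this event, (10) gives $\|\mathbf r(\mu^{6T})\|_\infty\le70\Gamma$. Furthermore,

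$$
\mathbb E\|\mathbf r(\mathbf z)-\mathbf r(\mu^{6T})\|^2=\mathbb E\,V(\mu^{6T})\le\frac2{\bar\rho}\,\mathbb E\phi_{6T}\le\frac\varepsilon2.
$$

Thus the final draw changes the residual by more than one with probability at most $\varepsilon/2$. ■

For resource constraints, a logarithmic safety margin yields exact feasibility.

*Corollary 1:* Assume (A1) and (A3), and replace the coupling constraints in (1) and (3) by $\mathbf r\le\mathbf 0$. Let $\Delta=O(\log(Nm/\varepsilon))$ be the violation bound of Theorem 2, computed with $N+mq$ and $2q$ in place of $N$ and $q$. Suppose that some mixture $\mu^\circ$ satisfies $\mathbf r(\mu^\circ)\le-\zeta\mathbf 1$ with $\zeta\ge\Delta$. Then $O(q^2\Delta^5)$ iterations produce $\mathbf z\in\mathcal X$ with

$$
\mathbb P\big(\mathbf r(\mathbf z)\le\mathbf 0\big)\ge1-\varepsilon,\qquad \mathbb E\,F(\mathbf z)\le F^c+N\Delta/\zeta+\varepsilon.
$$

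*Proof:* Discard the constraints that no point of $\mathcal X$ violates. By (2), each remaining residual is at least $-q$. Add to each constraint $q$ slack agents with zero cost and variables in $[0,1]$, and impose equality with right-hand side $b_j-\Delta$. An existing agent of the constraint can simulate these agents.

Let $\mu^*$ solve the inequality-constrained relaxation. The mixture $(1-\Delta/\zeta)\mu^*+(\Delta/\zeta)\mu^\circ$ has residuals in $[-q,-\Delta]$ and cost at most $F^c+N\Delta/\zeta$. It therefore extends to a feasible mixture for the new problem, to which we apply Theorem 2. ■

If the slack $\zeta$ is proportional to $q$, the expected excess cost per agent is $O(\log(Nm/\varepsilon)/q)$. This remains informative when $m$ is much larger than $q$.

We next turn to smooth problems on convex sets, the setting of [1].

A4) Each $\mathcal X_i$ is convex, each $f_i$ is continuously differentiable, and for some $L>0$ each function $f_i+\frac L2\|\mathbf A_i\cdot\|^2$ is convex on $\mathcal X_i$.

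On compact convex sets, (A4) holds whenever $f_i$ is twice continuously differentiable and $\mathbf A_i$ has full column rank. Define the *stationarity defect* of a point $\mathbf x$ by

$$
\chi(\mathbf x)=\inf\sum_i\Big(\|\mathbf p_i\|^2+4L^2\|\mathbf A_i(\hat{\mathbf x}_i-\mathbf x_i)\|^2\Big).
$$

The infimum is over $\hat{\mathbf x}\in\mathcal X$, a common multipl$\boldsymbol\lambda$, and errors $\mathbf p_i$ such that $-\nabla f_i(\hat{\mathbf x}_i)-\mathbf A_i^\top(\boldsymbol\lambda+\mathbf p_i)$ is normal to $\mathcal X_i$ at $\hat{\mathbf x}_i$ for every $i$.

*Theorem 3:* Assume (A1)–(A4). Run Algorithm 2 with $\bar\rho=2L$ and any $\ell\in(0,1]$, and let $\bar{\mathbf x}_i^t$ be the mean of $\mu_i^t$. Then, for $5T\le t\le6T$,

$$
\mathbb E\,F(\bar{\mathbf x}^t)\le F^c+3mL+\varepsilon,\qquad \mathbb P\big(\|\mathbf r(\bar{\mathbf x}^t)\|_\infty>70\,\Gamma\ell\big)\le\varepsilon.
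$$

Moreover,

$$
\frac1T\sum_{t=5T}^{6T-1}\mathbb E\,\chi(\bar{\mathbf x}^t)\le\ell^4L(N+mL).
$$

*Proof:* Jensen's inequality and (A4) give

$$
F(\bar{\mathbf x}^t)\le F(\mu^t)+\tfrac L2V(\mu^t),\qquad \mathbf r(\bar{\mathbf x}^t)=\mathbf r(\mu^t).\tag{21}
$$

While $\rho_t<\bar\rho$, we use (19). Its last terms are dominated by a geometric series with sum at most $(1+\alpha^2/4)^2m\bar\rho\le3mL$.

Once $\rho_t=\bar\rho$, we take $\nu=[\bar{\mathbf x}^t]$ in (20). This mixture satisfies $\mathbb E_tQ(\nu,\mathbf c^{t+1})=\alpha^2V(\mu^t)$. Writing $Q_t=Q(\mu^t,\mathbf c^t)$ and using (21), we get

$$
\mathbb E_t\phi_{t+1}\le F(\mu^t)+\beta_t\Psi(\mathbf r(\mu^t))+L\Big(\frac{1+\theta}2+\alpha^2\Big)V(\mu^t)\le\phi_t-\frac L3Q_t.\tag{22}
$$

Hence, for all $t$,

$$
\mathbb E\phi_t\le F^c+3mL+\varepsilon\le2N+3mL\le\tfrac12\varepsilon e^\Gamma.
$$

For $t\ge5T$, (21) gives $F(\bar{\mathbf x}^t)\le\phi_t$, which proves the cost bound. The violation bound follows from Markov's inequality and (10).

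The responses of stage $t$ have total weight $1-\theta\ge\frac78$ in $\mu^t$, and their weights are the same for all agents. One of these iterations therefore satisfies

$$
\sum_i\Big(\|\mathbf A_i\hat{\mathbf x}_i-\mathbf c_i^t\|^2+\|\mathbf A_i(\hat{\mathbf x}_i-\bar{\mathbf x}_i^t)\|^2\Big)\le\frac{16}7Q_t.
$$

The optimality condition of (5) allows us to take $\mathbf p_i=2L(\mathbf A_i\hat{\mathbf x}_i-\mathbf c_i^t)$. Thus $\chi(\bar{\mathbf x}^t)\le10L^2Q_t$. Summing (22) bounds the average expected defect by $30L(2N+3mL)/T$. Since $T\ge10^4/\ell^4$, the last claim follows. ■

*Remark 2:* Since $\Gamma\ell\to0$ as $\ell\to0$, any tolerance $\delta$ on the violation is reached in a number of iterations that is polynomial in $q$, $1/\delta$, and $\log(Nm(1+L)/\varepsilon)$. The excess cost $3mL$ does not depend on $N$. In contrast, ADAL with a constant penalty of order $L$ can have fixed points with excess cost of order $NL$, as in Remark 1.

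When every agent takes part in few constraints, the logarithm in the violation can be removed. For this, the agents carry out a reweighting explicitly after stage 0, and they release each constraint once few of its agents are undecided.

*Theorem 4:* Assume (A1)–(A3), and let $\delta\in(0,\frac12]$. There is a randomized distributed algorithm that returns $\mathbf z\in\mathcal X$ with

$$
\mathbb E\,F(\mathbf z)\le F^c+\delta N,\qquad \mathbb P\big(\|\mathbf r(\mathbf z)\|_\infty>da+\delta\big)\le\delta.
$$

Its number of rounds is polynomial in $q$, $d$, $1/\delta$, and $\log(Nm)$. In each round, an agent exchanges $O(1)$ numbers per constraint.

The algorithm and the proof are in the Appendix.

## IV. Examples and Lower Bounds

*Example 1 (cost versus violation):* Let $q$ be odd, and take $m$ disjoint groups of $q$ agents. Let $f_i(x)=4x(1-x)$ on $[0,1]$, and require the variables of each group to sum to $q/2$. Then $F^c=0$ and $L=8$.

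We have $f_i(x)\ge2\operatorname{dist}(x,\{0,1\})$, so a group with violation $v$ costs at least $1-2v$. A point of cost at most $\frac12$ therefore has violation at least $\frac14$. Every feasible point costs at least $m=mL/8$. Relative to $F^c$, the violation in Theorem 2 is thus optimal up to its logarithmic factor, and the excess cost in Theorem 3 is optimal up to a constant.

This example also shows that symmetry must be broken. Suppose that the original ADAL method starts all agents of a group identically and uses a common rule for ties. These agents then remain identical under every penalty schedule. At every iteration, the group has violation at least $q/4$ or cost at least $3q/4$.

*Example 2 (number of rounds):* Let $q$ be even, and take a long path whose nodes $0,1,2,\dots$ are flow conservation constraints. Link $j$ joins nodes $j$ and $j+1$. It consists of $q/2$ agents with zero cost, each carrying a flow in $[0,\frac12]$. Consider two feasible instances, with end-to-end demands $0$ and $q/4$. Initially, only the agents of the two end links know the demand.

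After $k$ rounds, the total flow on link $k+1$ has the same distribution in both instances. If every violation is at most $\Delta$, this flow is within $(k+2)\Delta$ of the demand. Any distributed algorithm that achieves violation $\Delta$ with probability above $\frac12$ on both instances must therefore satisfy

$$
k\ge\frac{q}{8\Delta}-2.
$$

Hence a polynomial dependence on $q$ cannot be avoided in Theorems 2 and 4.

## V. Conclusion

The penalty of ADAL acts on the variance of the agents' responses as well as on infeasibility. We separated these two effects and raised the penalty on variance slowly, with randomly perturbed centers. When the subproblems are solved globally, the resulting method reaches the optimal value of the convex relaxation in expectation, up to any prescribed accuracy. With high probability, every constraint has only a logarithmic violation, and the number of iterations depends polylogarithmically on the network size.

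It remains open whether annealing alone can attain the bound of Theorem 4, and whether the dependence on $q$ in Theorem 2 can be made linear.

## VI. Appendix

*Proof of Theorem 4:* Run stage 0 with $\varepsilon=\delta$, $\bar\rho=1$, and $\ell$ small enough that $70\Gamma\ell\le\delta/3$. This is possible with $1/\ell=O(\delta^{-1}\log(Nm/\delta))$. By Lemma 2 and (10),

$$
F(\mu^0)\le F^c+\delta/2,\qquad \|\mathbf r(\mu^0)\|_\infty\le\delta/3.
$$

Using Carathéodory's theorem, each agent reduces its measure to at most $d+2$ atoms without changing its mean cost or mean contribution. Set

$$
\omega=\frac{\delta}{3q(d+2)},\qquad \gamma=\ln\frac{6Nm}{\omega\delta},\qquad \kappa=\frac{\omega}{\sqrt{40\gamma}},
$$

$$
T'=\Big\lceil\frac{(d+1)\gamma}{\kappa^2}\Big\rceil,\qquad J=\Big\lceil\frac{18(d+1)q\gamma^2}{\delta^2}\Big\rceil.
$$

Repeat the following steps $T'$ times.

1) While an agent has an atom of weight below $\omega$, it deletes that atom and adds its weight to another one. An agent is *undecided* if at least two atoms remain. A constraint is *active* if it has more than $d$ undecided agents.

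2) Each undecided agent selects two atoms $\mathbf x_i'$ and $\mathbf x_i''$, and then draws an independent uniform sign $g_i$. Let $\mathbf B$ have the columns $\mathbf A_i(\mathbf x_i'-\mathbf x_i'')$, restricted to the active rows. In $J$ rounds, the agents compute
$$\mathbf h=(\mathbf I-\mathbf B^\top\mathbf B/q)^J\,\mathbf g.$$

3) If $|\kappa h_i|\le\omega$, agent $i$ moves the signed weight $\kappa h_i$ from $\mathbf x_i''$ to $\mathbf x_i'$. Otherwise, it skips the move.

At the end, perform step 1 once more, and let each agent sample $\mathbf z_i$ from its measure. All weights stay nonnegative. The number of rounds is $O(K_0+T'J)$, which is polynomial as claimed.

*Cost.* By the symmetry $\mathbf g\mapsto-\mathbf g$, every move has conditional mean zero, even allowing for skips. Each agent deletes at most $d+2$ atoms, so deletions change the total cost by at most $N(d+2)\omega\le\delta N/3$. This proves the cost bound.

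*Skipped moves.* The Cauchy–Schwarz inequality gives $\|\mathbf B\|^2\le q$. Hence each $h_i$ is a sum of independent signs whose coefficient vector has norm at most one. It follows that $\mathbb Eh_i^4\le3$ and $\mathbb P(|\kappa h_i|>\omega)\le2e^{-20\gamma}$. Since $d+1\le1/\omega$, we have $T'\le80\gamma^2/\omega^3$. The probability that any move is skipped is therefore at most

$$
2NT'e^{-20\gamma}\le160\,\delta\,e^{-15\gamma}\le\delta/3.
$$

*Termination.* Let $U$ be the sum, over all agents, of one minus the sum of the agent's squared weights. Deletions do not increase $U$.

Suppose that $k$ agents are undecided. Then $U\le k$, and at most $kd/(d+1)$ constraints are active. Conditionally on the past,

$$
\mathbb E\|\mathbf h\|^2\ge\dim\ker\mathbf B\ge\frac k{d+1}.
$$

By Cauchy–Schwarz, skipped moves account for at most $k\sqrt6\,e^{-10\gamma}\le k/(2(d+1))$ of this expectation. A move of mean zero lowers $\mathbb EU$ by twice its second moment. Step 3 therefore lowers $U$ in conditional expectation by at least $\kappa^2U/(d+1)$.

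At the end, $\mathbb EU\le Ne^{-\gamma}\le\omega\delta/6$. An undecided agent contributes at least $\omega$ to $U$. Hence all agents are decided with probability at least $1-\delta/6$.

*Violation.* Fix a constraint $j$, and consider the sum of $\kappa[\mathbf B\mathbf h]_j$ over the steps in which $j$ is active. This sum is a martingale. Each increment is a sum of fresh signs whose coefficient vector has squared norm at most

$$
\kappa^2\max_{0\le u\le1}q\,u(1-u)^{2J}\le\frac{\kappa^2q}{2J}.
$$

Over $T'$ steps, these bounds add up to at most $(d+1)\gamma q/J\le\delta^2/(18\gamma)$. By the Azuma–Hoeffding argument, the sum exceeds $\delta/3$ in absolute value with probability at most $2e^{-\gamma}\le\delta/(3m)$.

With probability at least $1-\delta$, no move is skipped, all agents are decided at the end, and all $m$ sums are at most $\delta/3$ in absolute value. On this event, consider the moment when constraint $j$ first becomes inactive. Its initial residual was at most $\delta/3$ in absolute value. The moves have changed it by at most $\delta/3$, and the deletions by at most $q(d+2)\omega=\delta/3$. From then on, at most $d$ of its agents can change their contributions, each by at most $a$. Its final violation is at most $da+\delta$. ■
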